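\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\prox}{\mathbf{prox}}
\DeclareMathOperator{\dom}{\mathbf{dom}}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}

\title{The optimal primal--dual rate of three-operator splitting:\\ an ellipse law and the logarithmic cost of cyclic update orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the primal--dual gap bounds of Nguyen, Suh, Jiang and Ma for Davis--Yin splitting (DYS) can be improved with the same oracles. The objective is a sum $f+g+h$ of convex functions with $h$ being $L$-smooth. A method has rate $\tau$ if, in every dimension, its gap is at most $\tau$ times a squared initial distance with weight $\alpha$. We prove that the least number of proximal evaluations of $f$ needed for rate $\tau$ is one eighth of the perimeter of an explicit ellipse, rounded up or down. The lower bound allows randomization, adaptive update orders, and any dimension-independent number of calls to $g$ and $h$. For fixed $\alpha L$ and $K$ calls to each oracle, the best rate satisfies $1/\tau=4K-\frac12\alpha L\log K+\cO(1)$. If the calls follow a cyclic order, as in both variants of DYS, the best rate satisfies $1/\tau=4K-\frac87\alpha L\log K+\cO(1)$. The matching methods are deterministic and need $K$ and $L$ in advance.
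\end{abstract}

\noindent\textbf{Mathematics Subject Classification:} 90C25 $\cdot$ 90C60 $\cdot$ 68Q25

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:prob}
\underset{x\in\R^n}{\text{minimize}}\quad f(x)+g(x)+h(x).
\end{equation}
Here $f$ and $g$ are closed convex proper (CCP) and are accessed through their proximal operators, while $h$ is convex, $L$-smooth, and accessed through its gradient. The associated Lagrangian is
\[
\cL(x,u)=f(x)+h(x)+\ip ux-g^*(u).
\]
Given $\alpha>0$ and an initial pair $(x^0,u^0)$, we seek $(\hat x,\hat u)$ such that
\begin{equation}\label{eq:rate}
\cL(\hat x,u)-\cL(x,\hat u)\le\tau\Big(\frac1\alpha\|x^0-x\|^2+\alpha\|u^0-u\|^2\Big)
\qquad(x\in\dom f,\ u\in\dom g^*).
\end{equation}
Davis--Yin splitting (DYS) \cite{DY} calls the oracles cyclically in the order $g,h,f$. Nguyen, Suh, Jiang and Ma \cite{NSJM} proved that the average of $K$ iterates with step size $\alpha=1/L$ satisfies \eqref{eq:rate} with $\tau=1/K$, but in general not with $\tau=1/(K+1)$. For the swapped order $f,h,g$, they showed that the exact constant is $1/(K+1)$.

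These results concern two particular algorithms. We ask how small $\tau$ can be for an arbitrary method, and whether the update order still matters once everything else has been optimized.

\paragraph{Contributions.}
All our results concern guarantees that hold in every dimension, in the model of Section~\ref{sec:model}.
\begin{itemize}
\item For any $\alpha,L,\tau>0$, let $P$ be the perimeter of the ellipse with semi-axes
\begin{equation}\label{eq:axes}
\sqrt{\frac{\alpha L}{2\tau}}\qquad\text{and}\qquad\frac{\sqrt{1+2\alpha L\tau}}{2\tau}.
\end{equation}
The least number $K^\star$ of calls to $f$ with which \eqref{eq:rate} can be guaranteed satisfies
\[
\lfloor P/8\rfloor\le K^\star\le\lceil P/8\rceil
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bound covers randomized methods that choose their order adaptively and make any dimension-independent number of calls to $g$ and $h$.

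\item For fixed $\alpha L$, the best rate with $K$ calls to $f$ is therefore given by $1/\tau=4K-\frac12\alpha L\log K+\cO(1)$. This expansion is attained with $K$ calls to each oracle (Corollary~\ref{cor:log} and Theorem~\ref{thm:attain}). The rates in \cite{NSJM} can thus be improved asymptotically by a factor of four, and by no more.

\item For fixed $\alpha L$, the best rate with $K$ cycles through the three oracles is given by $1/\tau=4K-\frac87\alpha L\log K+\cO(1)$ (Theorems~\ref{thm:cyclic} and~\ref{thm:attain}). Swapping $f$ and $g$ changes the optimal $1/\tau$ by a bounded amount. Abandoning the cyclic order, at the same budget, increases it by an unbounded amount.
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:bg} fixes the model and discusses earlier work. Section~\ref{sec:ellipse} proves the ellipse law. Section~\ref{sec:order} compares update orders and treats a linear operator inside $g$. Section~\ref{sec:end} lists what remains open.

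\section{Background material and prior work}\label{sec:bg}

\subsection{Basic concepts and notation}

We write $\prox_{\gamma f}(y)$ for the minimizer of $f+\frac1{2\gamma}\|\cdot-y\|^2$. If $x$ is this point, then $s=(y-x)/\gamma$ belongs to $\partial f(x)$, so the Fenchel--Young inequality $f(x)+f^*(s)\ge\ip sx$ holds with equality. We set $\cL(x,u)=+\infty$ for $x\notin\dom f$.

A convex function $h$ is $\ell$-smooth, meaning that $\nabla h$ is $\ell$-Lipschitz, if and only if
\begin{equation}\label{eq:env}
h(y)=\min_z\Big\{\phi_h(z)+\frac\ell2\|y-z\|^2\Big\}
\end{equation}
for a CCP function $\phi_h$ \cite[Theorem 18.15]{BC}. In that case
\begin{equation}\label{eq:env2}
h^*=\phi_h^*+\frac1{2\ell}\|\cdot\|^2,\qquad \prox_{\phi_h/\ell}(y)=y-\frac1\ell\nabla h(y).
\end{equation}
We also write $\phi_f=f$ and $\phi_g=g$.

\subsection{Known upper and lower bounds}

\paragraph{Splitting methods.}
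The closest work is \cite{NSJM}, from which we take both the performance measure and the question of update order. Dai and Yan \cite{DaiYan} have since obtained $\cO(1/K)$ gap bounds for larger step sizes. Accelerated primal--dual methods reduce the gap over balls of radii $R_x,R_u$ to $\cO(LR_x^2/K^2+R_xR_u/K)$ \cite{CLO,DEST}; see \cite{SCR} for recent three-operator schemes. Lower bounds of matching order are known in related oracle models \cite{WS,OX}. These results leave a constant factor open, so they do not detect the terms studied here.

\paragraph{Exactly optimal methods.}
The optimized gradient method \cite{KF} is exactly optimal for smooth convex minimization \cite{Drori}. With one additional proximable function, exact optimality is known for OptISTA \cite{JDR} and, under strong convexity, for Prox-ITEM among span-based methods \cite{UTDT}. We are not aware of an earlier statement of the ellipse law or of the two logarithmic coefficients.

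\paragraph{Techniques.}
Our hard instances are maxima of affine functions whose slopes are revealed one at a time, as in \cite{NY}. Their smoothing is modeled on \cite{DT22,JDR}, and hiding the slopes by a random rotation follows \cite{WS}. The use of convex duality to relate methods and worst cases is inspired by \cite{DT20}. Our potential argument bounds a smoothed gap in the sense of \cite{TFC}.

\subsection{Oracle model and performance measure}\label{sec:model}

An \emph{$f$-call} takes $y\in\R^n$ and $\gamma>0$ and returns $x^+=\prox_{\gamma f}(y)$ and $f(x^+)$. A \emph{$g$-call} is defined likewise; by the Moreau identity it also evaluates proximal operators of $g^*$. An \emph{$h$-call} returns $h(y)$ and $\nabla h(y)$.

A \emph{method} is a measurable, possibly randomized, rule that selects the next call or the output from the previous answers. It knows $\alpha,L,x^0,u^0$. Its total number of calls is at most some $T$ that does not depend on $n$. No span condition is imposed.

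A method \emph{has rate $\tau$} if there is $\pi>0$ with the following property: for every $n$, every initial pair, every instance for which $\cL$ has a saddle point, and every fixed $(x,u)\in\dom f\times\dom g^*$, inequality \eqref{eq:rate} holds with probability at least $\pi$. This weak requirement strengthens the lower bounds. The methods we construct are deterministic, so they satisfy \eqref{eq:rate} for all $(x,u)$ at once.

\paragraph{Normalization.}
Put
\[
\ell=\alpha L,\qquad A=\frac1{2\tau}.
\]
Replace $f,g,h$ by $\alpha[f(x^0+\cdot)+\ip{u^0}{\cdot}]$, $\alpha[g(x^0+\cdot)-\ip{u^0}{\cdot}]$ and $\alpha h(x^0+\cdot)$. The new Lagrangian at $(x-x^0,\alpha(u-u^0))$ equals $\alpha\cL(x,u)$. We may therefore assume that $x^0=u^0=0$, that $h$ is $\ell$-smooth, and that \eqref{eq:rate} reads
\begin{equation}\label{eq:goal}
\cL(\hat x,u)-\cL(x,\hat u)\le\frac{\|x\|^2+\|u\|^2}{2A}.
\end{equation}

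\paragraph{Update orders.}
A \emph{pattern} is a word $w_1\cdots w_N$ in the letters $f,g,h,\ast$. Each of $f,g,h$ stands for one call. The letter $\ast$ stands for any adaptively chosen sequence of $g$-calls and $h$-calls. After padding with idle calls, every method with at most $K$ calls to $f$ has the pattern $\ast(f\ast)^K$. We write
\[
J_f=\{j:w_j=f\},\qquad J_g=\{j:w_j\in\{g,\ast\}\},\qquad J_h=\{j:w_j\in\{h,\ast\}\}.
\]
Throughout, $K\ge1$ and the sets $J_f,J_g$ are nonempty.

\section{The complexity of three-operator splitting}\label{sec:ellipse}

Both bounds are expressed through three scalar sequences, which record the total weight given so far to the answers of each oracle. A \emph{schedule of height $A$} for a pattern is a coordinatewise nondecreasing sequence of \emph{states}
\[
(F_j,G_j,H_j)\in[0,A]^3,\qquad j=0,\dots,N,
\]
that starts at $(0,0,0)$ and ends with $F_N=G_N=A$. The coordinates $F,G,H$ may change only at steps in $J_f,J_g,J_h$, respectively. Define
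\[
\rho(s)=\sqrt{\frac{s(2-s/A)}{\ell}},\qquad \psi(F,H)=\frac{H-F}{\rho(H)},\qquad W(s)=\sqrt{1+\rho(s)^{-2}},
\]
with $\psi(0,0)=0$ and $\psi(F,0)=-\infty$ for $F>0$. A state is \emph{feasible} if
\begin{equation}\label{eq:feas}
(G-F)^2+\psi(F,H)^2\le1.
\end{equation}
The semi-axes \eqref{eq:axes} equal $\sqrt{\ell A}$ and $\sqrt{A^2+\ell A}$. The substitution $s=A(1-\cos\theta)$ therefore gives
\begin{equation}\label{eq:arc}
\int_0^AW(s)\,ds=\int_0^{\pi/2}\sqrt{A^2\sin^2\theta+\ell A}\;d\theta=\frac P4.
\end{equation}
We will also use the identity
\begin{equation}\label{eq:psi}
\psi(F,H)=\frac12\sqrt{\frac\ell A}\Big((2A-F)\nu-\frac F\nu\Big),\qquad \nu=\sqrt{\frac H{2A-H}}.
\end{equation}
For fixed $F$, it shows that $\psi$ is strictly increasing in $H\in(0,A]$ and that $\psi\nu$ and $\psi/\nu$ are nondecreasing.

\subsection{A method that needs $\lceil P/8\rceil$ calls}

For a feasible state, write $r=\sqrt{1-(G-F)^2}$ and $\psi=r\cos\omega$ with $\omega\in[0,\pi]$. A superscript $+$ marks the value after a step. A schedule for a pattern without $\ast$ is \emph{admissible} if all its states are feasible and
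\begin{equation}\label{eq:angle}
\omega-\omega^+\le\pi/3\qquad\text{at every $h$-step with }0<H<H^+.
\end{equation}
At such a step $\psi<\psi^+$, so $r>0$ and both angles are well defined. Trisecting the angle gives the following fact.
\begin{itemize}
\item[(T)] Feasible states $(F,G,H)$ and $(F,G,H')$ with $0<H<H'$ can be joined by three $h$-steps that pass through feasible states and satisfy \eqref{eq:angle}.
\end{itemize}

\begin{proposition}\label{prop:upper}
If a pattern has an admissible schedule of height $A$, then a deterministic method with that pattern has rate $1/(2A)$.
\end{proposition}

We first derive the upper bound from this proposition. The schedule comes from cutting a quarter of the ellipse into equal arcs.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\alpha,L,\tau>0$ and $K=\lceil P/8\rceil$. There is a deterministic method of rate $\tau$ that makes $K$ calls to $f$, $K+1$ calls to $g$, and $3K-2$ calls to $h$.
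\end{theorem}

\begin{proof}
Since $\rho$ is concave and increasing, $W$ is convex and decreasing. Choose $0=t_0<\dots<t_K=A$ so that the integrals of $W$ over the intervals $[t_{k-1},t_k]$ are equal. By \eqref{eq:arc}, each is at most $2$. Let $c_k$ and $d_k$ be the midpoint and half-length of the $k$th interval. Then $d_k\le d_{k+1}$, and Jensen's inequality gives $d_kW(c_k)\le1$. The latter says that $(t_{k-1},c_k,c_k)$ and $(t_k,c_k,c_k)$ are feasible.

Start with $(0,0,0)\to(0,0,c_1)\to(0,c_1,c_1)\to(t_1,c_1,c_1)$. For $k=1,\dots,K-1$, continue with
\[
(t_k,c_k,c_k)\xrightarrow{hhh}(t_k,c_k,c_{k+1})\xrightarrow{g}(t_k,c_{k+1},c_{k+1})\xrightarrow{f}(t_{k+1},c_{k+1},c_{k+1}).
\]
The second state is feasible because the third is and $d_k\le d_{k+1}$. The first arrow is then supplied by (T). Finish with a $g$-step to $(A,A,c_K)$. This schedule is admissible, and Proposition~\ref{prop:upper} applies.
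\end{proof}

The coefficients of the method are the displacements of a right triangle that advances one vertex at a time. Let $X_j$ be the coordinate $F_j$, $G_j$ or $H_j$ named by $w_j$, and let $a_j$ be its increment at step $j$.

\begin{lemma}\label{lem:tri}
For an admissible schedule there are points $\bF_j,\bG_j,\bH_j\in\R^5$, $j=0,\dots,N$, such that:
\begin{enumerate}
\item[(a)] their first two coordinates are $(F_j,0)$, $(G_j,0)$ and $(H_j,H_j/\sqrt{\ell A})$;
\item[(b)] $\bG_j-\bF_j$ and $\bH_j-\bF_j$ are orthogonal, with squared lengths $1$ and $2H_j/\ell$;
\item[(c)] at step $j$ only the vertex named by $w_j$ moves, by a vector $\Delta_j$ that is zero if $a_j=0$;
\item[(d)] $a_j\le\frac\ell2\|\Delta_j\|^2\le H_j$ whenever $w_j=h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_5$ be the standard basis. For a feasible state, put
\[
\mathbf n=(G-F)e_1+re_3,\qquad \mathbf k=re_1-(G-F)e_3,\qquad \mathbf t=\cos\omega\,\mathbf k+\sin\omega\,e_4.
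\]
The model triangle
\[
\bF=Fe_1,\qquad \bG=\bF+\mathbf n,\qquad \bH=\bF+\rho(H)\mathbf t+\frac{H}{\sqrt{\ell A}}e_2
\]
satisfies (a) and (b).

Consider an $h$-step with $H<H^+$. The two model triangles share $\bF$ and $\bG$. If $H=0$, then $\bH=\bF$ and (d) follows from (b). Suppose $H>0$. In $\mathbf t^+$ we may replace $e_4$ by any unit vector in the span of $e_4,e_5$. Thus $c=\ip{\mathbf t}{\mathbf t^+}$ can be given any value in $[\cos\omega\cos\omega^+,\cos(\omega-\omega^+)]$.

Let $c_0=\nu/\nu^+\in(0,1)$. We claim that $\cos\omega\cos\omega^+\le c_0$. This is clear if $\psi\psi^+\le0$. If $\psi$ and $\psi^+$ are both positive, the product is at most $\psi/\psi^+$. If both are negative, it is at most $\psi^+/\psi$. In either case the ratio is at most $c_0$, by the monotonicity noted after \eqref{eq:psi}.

We may therefore take $c=\min\{c_0,\cos(\omega-\omega^+)\}$, which lies in $[c_0/2,c_0]$ by \eqref{eq:angle}. Since $\ell\rho(H)\rho(H^+)c_0=2H-HH^+/A$,
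\[
\frac\ell2\|\bH^+-\bH\|^2=H+H^+-\frac{HH^+}A-\Big(2H-\frac{HH^+}A\Big)\frac c{c_0}\in[H^+-H,\,H^+].
\]
This is (d).

It remains to join the models, which we do by induction on $j$. If $a_j=0$, nothing moves. At an $f$-step or $g$-step, match the two stationary vertices of the new model with the current ones. At an $h$-step, match all three vertices of the old model with the current ones and carry $\bH^+$ along. The points to be matched have the same first two coordinates and the same mutual distances. Hence a rigid motion of the last three coordinates performs the matching, and it preserves (a), (b) and (d).
\end{proof}

\paragraph{The method.}
Set $m_j=a_j$ if $w_j\in\{f,g\}$ and $m_j=\frac\ell2\|\Delta_j\|^2$ if $w_j=h$. Then $a_j\le m_j\le X_j$. Initialize $Z=0\in\R^{n\times5}$ and $\bar x^f=\bar x^g=\bar x^h=0$. Skip the steps with $a_j=0$. At every other step, with $w=w_j$ and $\gamma_j=\|\Delta_j\|^2/(2m_j)$, compute
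\begin{equation}\label{eq:alg}
\begin{gathered}
y^j=\frac{(m_j-a_j)\bar x^w-Z\Delta_j}{m_j},\qquad x^j=\prox_{\gamma_j\phi_w}(y^j),\qquad s^j=\frac{y^j-x^j}{\gamma_j},\\
Z\leftarrow Z+s^j\Delta_j^T,\qquad \bar x^w\leftarrow\bar x^w+\frac{m_j}{X_j}(x^j-\bar x^w).
\end{gathered}
\end{equation}
Return $\hat x=\bar x^f$ and $\hat u=\frac1A\sum_{j\in J_g}a_js^j$. At an $h$-step we have $\gamma_j=1/\ell$, so by \eqref{eq:env2} the step needs only $s^j=\nabla h(y^j)$.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Write $S^f=F\bar x^f$, $S^g=G\bar x^g$ and $S^h=H\bar x^h$. Let $\sigma$ be the sum of $a_js^j$ over the $h$-steps made so far. By \eqref{eq:alg}, step $j$ changes $S^w$ by
\begin{equation}\label{eq:inc}
m_jx^j-(m_j-a_j)\bar x^w=-Z\Delta_j-\tfrac12\|\Delta_j\|^2s^j,
\end{equation}
where $Z$ and $\bar x^w$ have their values before the step.

We first show that at all times
\begin{equation}\label{eq:inv}
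Z(\bG-\bF)=S^f-S^g,\qquad Z(\bH-\bF)=S^f-S^h+\sigma/\ell.
\end{equation}
Let $\mathbf U$ be the moving vertex and $\mathbf V$ another vertex. By \eqref{eq:inc}, the vector $Z(\mathbf U-\mathbf V)+S^w$ changes by
\[
\tfrac12\big(\|\mathbf U+\Delta_j-\mathbf V\|^2-\|\mathbf U-\mathbf V\|^2\big)s^j.
\]
For both choices of $\mathbf V$, Lemma~\ref{lem:tri}(b) shows that this is zero if $w\in\{f,g\}$ and is $a_js^j/\ell$ if $w=h$. Hence \eqref{eq:inv} is preserved.

Next, with the convention $0\cdot\infty=0$, consider the potential after step $j$:
\[
V_j=\tfrac12\|Z\|_{\mathrm F}^2+F_jf(\bar x^f)+G_jg(\bar x^g)+H_j\phi_h(\bar x^h)+\sum_{i\le j}a_i\phi_{w_i}^*(s^i).
\]
By convexity and the Fenchel--Young inequality, the terms other than the first increase at step $j$ by at most
\[
m_j\phi_w(x^j)-(m_j-a_j)\phi_w(\bar x^w)+a_j\phi_w^*(s^j)\le\ip{s^j}{m_jx^j-(m_j-a_j)\bar x^w}.
\]
By \eqref{eq:inc}, the right-hand side is the decrease of $\frac12\|Z\|_{\mathrm F}^2$. Thus $V_N\le V_0=0$.

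For the analysis only, add one more $h$-term, with
\[
s=\nabla h(\hat x),\qquad a=A-H_N,\qquad \Delta=\bF_N-\bH_N+\sqrt{A/\ell}\,e_2,\qquad Z'=Z+s\Delta^T.
\]
The vector $\Delta$ has first coordinates $(a,a/\sqrt{\ell A})$ and squared length $A/\ell$, and it is orthogonal to $\bG_N-\bF_N$. From \eqref{eq:inv} and $Ze_2=\sigma/\sqrt{\ell A}$ we get $Z\Delta=H_N\bar x^h-A\hat x$. Since $h(\hat x)=\ip s{\hat x}-\phi_h^*(s)-\|s\|^2/(2\ell)$,
\begin{equation}\label{eq:last}
Ah(\hat x)+a\phi_h^*(s)+\tfrac12\|Z'\|_{\mathrm F}^2-\tfrac12\|Z\|_{\mathrm F}^2
=H_N\big(\ip s{\bar x^h}-\phi_h^*(s)\big)\le H_N\phi_h(\bar x^h).
\end{equation}
Let $\bar s^w$ be the average of the subgradients of $\phi_w$ with weights $a_j/A$, including the added term when $w=h$. Thus $\bar s^g=\hat u$. Put $\bar s=\bar s^f+\bar s^g+\bar s^h$. The vectors $e_1$, $e_2$, $\bG_N-\bF_N$ are orthonormal because $F_N=G_N$. Applying $Z'$ to them gives
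\[
\|Z'\|_{\mathrm F}^2\ge A^2\|\bar s\|^2+\frac A\ell\|\bar s^h\|^2+A^2\|\hat x-\bar x^g\|^2.
\]
Combining this with $V_N\le0$, \eqref{eq:last}, Jensen's inequality and \eqref{eq:env2}, we obtain
\[
E:=f(\hat x)+h(\hat x)+g(\bar x^g)+f^*(\bar s^f)+g^*(\hat u)+h^*(\bar s^h)\le-\frac A2\big(\|\bar s\|^2+\|\hat x-\bar x^g\|^2\big).
\]
Finally, the Fenchel--Young inequality for $f$, $g$ and $h$ yields
\[
\cL(\hat x,u)-\cL(x,\hat u)\le E+\ip u{\hat x-\bar x^g}-\ip{\bar s}x\le\frac{\|x\|^2+\|u\|^2}{2A}.\qedhere
\]
\end{proof}

\subsection{Tightness for adaptive and randomized methods}

A \emph{test} is a tuple $(j,p,q,\delta)\in\{1,\dots,N\}\times\R^3$ such that $\delta(q+\delta)\ge0$, and $\delta=0$ unless $w_j=h$. Given a schedule, let $(F,G,H)$ be its state before step $j$, let $H^+=H_j$, and let $a=H^+-H$. The schedule \emph{passes} the test if
\begin{equation}\label{eq:test}
\Psi:=\big[(F-G)p+(F-H)q+a\delta\big]^2+\frac{(Hq-a\delta)^2}{\ell A}-p^2-\frac2\ell\big(Hq^2+Hq\delta+H^+\delta^2\big)\le0.
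\end{equation}
For $\delta=0$ this reads $[(F-G)p+(F-H)q]^2\le p^2+\rho(H)^2q^2$. Hence, if a schedule passes all tests, its states $0,\dots,N-1$ are feasible.

\begin{proposition}\label{prop:lower}
If a possibly randomized method with a given pattern has rate $1/(2A)$, then some schedule of height $A$ for that pattern passes all tests.
\end{proposition}

Again we draw the consequences before giving the proof.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\alpha,L,\tau>0$. If a method in the model of Section~\ref{sec:model} has rate $\tau$ and makes at most $K$ calls to $f$, then $K\ge\lfloor P/8\rfloor$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:lower} to the pattern $\ast(f\ast)^K$, and put
\[
\widehat W(s)=\sqrt{1+\frac1{\rho(s)^2+4\ell^{-2}}}.
\]
We show that each $f$-step crosses an interval over which the integral of $\widehat W$ is at most $2$.

Suppose $F$ moves from $c-d$ to $c+d$ with $d>0$. Both states are feasible, so $H>0$. Averaging their inequalities \eqref{eq:feas} gives
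\begin{equation}\label{eq:avg}
d^2+\frac{d^2+(H-c)^2}{\rho(H)^2}\le1.
\end{equation}
In particular $d<1$ and $d^2\le\rho(H)^2\le A/\ell$. With $\zeta=1-c/A\in[0,1]$, we have
\begin{equation}\label{eq:taylor}
\rho(c+y)^2=\rho(c)^2+\frac{2\zeta y}\ell-\frac{y^2}{\ell A}.
\end{equation}
Taking $y=H-c$ and using \eqref{eq:avg},
\[
\frac{d^2}{1-d^2}\le\rho(H)^2-y^2\le\rho(c)^2+\ell^{-2}=:X.
\]
Thus $d^2\le X$ and $d^2(1+1/X)\le1$.

Now let $|y|\le d$, and put $Y=X+2\ell^{-2}$ and $b=2\zeta y/\ell$. Then $Y^2-b^2\ge Y^2-4X/\ell^2\ge X^2$. Since $y^2/(\ell A)\le\ell^{-2}$, identity \eqref{eq:taylor} gives $\rho(c\pm y)^2+4\ell^{-2}\ge Y\pm b>0$. Moreover,
\[
\frac12\Big(\frac1{Y+b}+\frac1{Y-b}\Big)=\frac1Y\Big(1+\frac{b^2}{Y^2-b^2}\Big)\le\frac1Y\Big(1+\frac{4y^2}{\ell^2X^2}\Big).
\]
The mean of $y^2$ over $[-d,d]$ is at most $X/3$. Hence the mean of $\widehat W^2-1$ over $[c-d,c+d]$ is at most $Y^{-1}(1+\frac4{3\ell^2X})\le1/X$. By the Cauchy--Schwarz inequality,
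\[
\int_{c-d}^{c+d}\widehat W\le2d\sqrt{1+1/X}\le2.
\]
Summing over the $f$-steps gives $\int_0^A\widehat W\le2K$. Because $t\mapsto\sqrt{1+t^2}$ is $1$-Lipschitz,
\[
\int_0^A(W-\widehat W)\le\int_0^A\Big(\frac1\rho-\frac1{\sqrt{\rho^2+4\ell^{-2}}}\Big)=\sqrt{\ell A}\,\arctan\frac2{\sqrt{\ell A}}<2.
\]
By \eqref{eq:arc}, $P/4<2K+2$. As $K$ is an integer, $K\ge\lfloor P/8\rfloor$.
\end{proof}

\begin{corollary}\label{cor:log}
Let $\tau_K$ be the infimum of the rates of methods with at most $K$ calls to $f$. For fixed $\alpha L>0$,
\[
1/\tau_K=4K-\tfrac12\alpha L\log K+\cO(1)\qquad(K\to\infty).
\]
\end{corollary}

\begin{proof}
We have
\begin{equation}\label{eq:rho}
\frac\ell{2s}\le\rho(s)^{-2}=\frac\ell{2s}+\frac\ell{2(2A-s)}\le\frac\ell{2s}+\frac\ell{2A}\le\frac\ell s.
\end{equation}
So $\int_0^1W=\cO(1)$, and $W(s)=1+\frac\ell{4s}+\cO(s^{-2}+A^{-1})$ on $[1,A]$. Therefore $P/4=A+\frac\ell4\log A+\cO(1)$. The rate $1/(2A)$ is attainable if $P/4\le2K$ and is unattainable if $P/4\ge2K+2$. Solving for $A$ proves the claim.
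\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Suppose that no schedule passes all tests. We construct an instance on which \eqref{eq:goal} fails with probability arbitrarily close to one.

\emph{Step 1: finitely many tests.}
The schedules form a compact convex set, on which each $\Psi$ is continuous and convex. By compactness, finitely many tests satisfy $\max_i\Psi_i>0$ on this set. By the minimax theorem, some convex combination of these $\Psi_i$ is positive on the whole set. Since $\Psi$ is homogeneous of degree two in $(p,q,\delta)$, the coefficients can be absorbed into the tests. We obtain tests $(j_i,p_i,q_i,\delta_i)$, $i=1,\dots,I$, with
\begin{equation}\label{eq:sep}
\sum_{i=1}^I\Psi_i>0\qquad\text{for every schedule.}
\end{equation}

\emph{Step 2: the instance.}
Let $v_0,\dots,v_I$ be a uniformly random orthonormal family in $\R^n$. Call $j_i$ the \emph{level} of $v_i$, and give $v_0$ level $N+1$. Let $\Pi_j$ project onto the span of the vectors of level at most $j$. For $j\le N$, put
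\[
\tilde p=\sum_{i=1}^Ip_iv_i,\qquad \tilde q=\sum_{i=1}^Iq_iv_i,\qquad \tilde\delta_j=\sum_{i:\,j_i=j}\delta_iv_i,\qquad \kappa_j=\ip{\tilde\delta_j}{\tilde q+\tilde\delta_j}\ge0.
\]
For a small $\epsilon>0$, define the slopes
\[
\begin{aligned}
s^f_j&=-\Pi_j(\tilde p+\tilde q),& s^g_j&=\Pi_j\tilde p,& s^h_j&=\Pi_j\tilde q+\tilde\delta_j\quad(j\le N),\\
s^f_{N+1}&=-\tilde p-\tilde q-\epsilon^{-2}v_0,\quad& s^g_{N+1}&=\tilde p+\epsilon v_0,\quad& s^h_{N+1}&=\tilde q,
\end{aligned}
\]
and the constants $\beta^f_j=\beta^g_j=0$ and $\beta^h_j=\frac1\ell\sum_{l=j}^N\kappa_l$. For $w\in\{f,g,h\}$, let
\[
\phi_w(x)=\max_{j\in J_w\cup\{N+1\}}\big\{\ip{s^w_j}x+\beta^w_j-\epsilon j\big\}\qquad\text{if }\|x\|\le\epsilon^{-3},
\]
and let $\phi_w(x)=+\infty$ otherwise. Take $f=\phi_f$ and $g=\phi_g$, and define $h$ by \eqref{eq:env}. The domains of $f$ and $g$ are the same closed ball, so a saddle point exists.

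To choose the comparison point, consider the following function, which does not depend on $\epsilon$:
\[
Q(x,z)=\max_{j\in J_f}\ip{s^f_j}x+\max_{j\in J_g}\ip{s^g_j}x+\max_{j\in J_h\cup\{N+1\}}\big\{\ip{s^h_j}z+\beta^h_j\big\}+\frac\ell2\|x-z\|^2.
\]
Write each maximum as a maximum over convex weights. The triples of weights are exactly the increments of schedules divided by $A$, where we set $H_{N+1}=A$. Let $\bar s^w$ and $\bar\beta$ be the weighted averages of the $s^w_j$ and the $\beta^h_j$, and let $\bar s=\bar s^f+\bar s^g+\bar s^h$. The minimax theorem gives
\[
\min_{x,z}\Big\{Q(x,z)+\frac{\|x\|^2}{2A}\Big\}=\max_{\text{schedules}}\Big\{\bar\beta-\frac{\|\bar s^h\|^2}{2\ell}-\frac A2\|\bar s\|^2\Big\}.
\]
In the notation of \eqref{eq:test} for the $i$th test,
\[
A\ip{\bar s}{v_i}=(F-G)p_i+(F-H)q_i+a\delta_i,\qquad A\ip{\bar s^h}{v_i}=Aq_i-(Hq_i-a\delta_i).
\]
Also $A\bar\beta=\frac1\ell\sum_jH_j\kappa_j$. Expanding the squares yields
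\[
\bar\beta-\frac{\|\bar s^h\|^2}{2\ell}-\frac A2\|\bar s\|^2=-\frac{\|\tilde q\|^2}{2\ell}-\frac{\|\tilde p\|^2}{2A}-\frac1{2A}\sum_i\Psi_i.
\]
By \eqref{eq:sep}, there are fixed linear combinations $x^\circ,z^\circ$ of $v_1,\dots,v_I$ such that
\begin{equation}\label{eq:margin}
-\frac{\|\tilde q\|^2}{2\ell}-Q(x^\circ,z^\circ)>\frac{\|x^\circ\|^2+\|\tilde p\|^2}{2A}.
\end{equation}
The margin in \eqref{eq:margin} and the $\cO$-constants below do not depend on $\epsilon$, on $n$, or on the orthonormal family.

\emph{Step 3: higher levels stay hidden.}
Consider a \emph{truncated run}, in which each call belonging to letter $j$ is answered after deleting the affine pieces with index greater than $j$. Each call computes a proximal point $x^+$ of a truncated $\phi_w$, and $\|x^+\|\le\epsilon^{-3}$.

Up to the end of letter $j$, this run depends only on the method's randomness and the vectors of level at most $j$. Given these data, each $v_i$ of higher level is uniform on the unit sphere of a subspace of dimension at least $n-I$. So, for any vector $y$ determined by the data, Markov's inequality shows that
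\begin{equation}\label{eq:small}
|\ip{v_i}y|\le\epsilon^7\|y\|
\end{equation}
except with probability at most $\epsilon^{-14}/(n-I)$. We require \eqref{eq:small} in three cases:
\begin{itemize}
\item for each proximal point of letter $j$ and all $v_i$ of level greater than $j$;
\item for the query point of each letter $w_j=h$ and all $v_i$ of level $j$;
\item for $\hat x$ and $\hat u$, with $i=0$.
\end{itemize}
The number of requirements is bounded in terms of $N,T,I$. They therefore all hold with probability tending to one as $n\to\infty$. Assume that they do.

We claim that every truncated answer is also the true answer. Consider a call to $\phi_w$ at letter $j$ and a piece with index $l>j$. The vector $s^w_l-s^w_j+\tilde\delta_j$ involves only levels greater than $j$ and has norm $\cO(\epsilon^{-2})$. At $x^+$, the value of piece $l$ minus that of piece $j$ is thus at most
\begin{equation}\label{eq:piece}
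-\ip{\tilde\delta_j}{x^+}-\frac{\kappa_j}\ell-\epsilon+\cO(\epsilon^2).
\end{equation}
If $w_j\ne h$, the first two terms vanish. Suppose $w_j=h$, with query point $y$. The optimality condition over the ball gives $x^+=\theta(y-s/\ell)$, where $\theta\in(0,1]$ and $s$ is a convex combination of slopes $s^h_k$ with $k\le j$. The product $\ip{\tilde\delta_j}{s^h_k}$ is zero for $k<j$ and equals $\kappa_j$ for $k=j$. Also $\|\theta y\|=\cO(\epsilon^{-3})$. Hence $-\ip{\tilde\delta_j}{x^+}\le\kappa_j/\ell+\cO(\epsilon^4)$.

In both cases \eqref{eq:piece} is negative for small $\epsilon$. The function $\phi_w$ then agrees with its truncation at $x^+$ and dominates it everywhere. So the proximal point and the returned values are the same. By induction, the true run equals the truncated run.

\emph{Step 4: the gap.}
Take $x=x^\circ+\epsilon v_0$ and $u=s^g_{N+1}$, so that $g^*(u)\le\epsilon(N+1)$. We may assume $\|\hat x\|\le\epsilon^{-3}$, since the gap is infinite otherwise. Bounding $f$ and $\phi_h$ below by their last pieces and using \eqref{eq:small},
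\[
\cL(\hat x,u)\ge(\epsilon-\epsilon^{-2})\ip{v_0}{\hat x}-\frac{\|\tilde q\|^2}{2\ell}-\cO(\epsilon)\ge-\frac{\|\tilde q\|^2}{2\ell}-\cO(\epsilon).
\]
Let $x'=x^\circ-\epsilon^{-2}v_0+\epsilon\hat u/\|\hat u\|$, omitting the last term if $\hat u=0$. For small $\epsilon$, the points $x,x',z^\circ$ lie in the ball, and $\ip{\hat u}{x-x'}\le0$ by \eqref{eq:small}. The last piece of $f$ at $x$ and the last piece of $g$ at $x'$ both equal $-1/\epsilon+\cO(1)$, so they are inactive. Using $g^*(\hat u)\ge\ip{\hat u}{x'}-g(x')$, we get
\[
\cL(x,\hat u)\le f(x)+h(x)+g(x')\le Q(x^\circ,z^\circ)+\cO(\epsilon).
\]
By \eqref{eq:margin}, inequality \eqref{eq:goal} fails once $\epsilon$ is small enough. Fix such an $\epsilon$ and let $n$ grow. By Fubini's theorem, there are fixed orthonormal families for which the success probability, over the method's randomness, is arbitrarily small. The method therefore does not have rate $1/(2A)$.
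\end{proof}

\section{The effect of the update order}\label{sec:order}

In this section $\ell=\alpha L>0$ is fixed, and $\cO$-constants depend only on $\ell$. When a permutation of $f,g,h$ is repeated, the calls between consecutive $f$-calls are always $gh$ or always $hg$. We therefore consider the patterns
\begin{equation}\label{eq:patterns}
\ast f(ghf)^{K-1}\ast\qquad\text{and}\qquad\ast f(hgf)^{K-1}\ast.
\end{equation}
The first contains the original DYS. The second contains the swapped variant of \cite{NSJM}, including its initial gradient evaluation.

\subsection{Cyclic orders miss the optimal logarithmic term}

\begin{theorem}[Lower bound for cyclic orders]\label{thm:cyclic}
If a possibly randomized method with one of the patterns \eqref{eq:patterns} has rate $\tau$, then
\[
1/\tau\le4K-\tfrac87\alpha L\log K+\cO(1).
\]
\end{theorem}

\begin{proof}
Take the schedule given by Proposition~\ref{prop:lower}, and let $(F^k,G^k,H^k)$ be its state just after the $k$th $f$-step. Feasibility gives $|F-G|\le1$ and $\ell(H-F)^2\le2H$. The first inequality implies $F^k\le2k$. The second then shows that $H^k$ and, for $k<K$, $H^{k+1}$ are within $\cO(\sqrt k)$ of $F^k$.

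Consider a step after the $k$th $f$-step and no later than the next one. Let $b_1,b_2$ be constants with $b_1b_2\le0$, and with $b_2=0$ unless the step is an $h$-step. Use the test $p=\pm1$, $(q,\delta)=\frac\ell k(b_1+b_2,-b_2)$. Dropping the second term of \eqref{eq:test} and using $\sqrt{1+t}\le1+t/2$, we obtain
\begin{equation}\label{eq:lin}
\pm(F-G)+\frac\ell k\big[b_1(F-H)+b_2(F-H^+)\big]\le1+\frac{2\ell}k(b_1^2+b_1b_2+b_2^2)+\cO(k^{-3/2}).
\end{equation}
For each $k<K$, we add two such inequalities.
\begin{itemize}
\item For $ghf$, use the sign $+$ and $b=(\frac17,0)$ at the $g$-step, and the sign $-$ and $b=(\frac37,-\frac47)$ at the $h$-step.
\item For $hgf$, use the sign $+$ and $b=(\frac47,-\frac37)$ at the $h$-step, and the sign $-$ and $b=(-\frac17,0)$ at the $f$-step.
\end{itemize}
With $c=4\ell/7$, both choices give
\[
G^{k+1}-G^k+\frac ck(H^{k+1}-H^k)\le2+\frac ck+\cO(k^{-3/2}).
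\]
Put $R_k=H^k-G^k=\cO(\sqrt k)$ and divide by $1+c/k$:
\[
G^{k+1}-G^k+\frac c{k+c}(R_{k+1}-R_k)\le2-\frac c{k+c}+\cO(k^{-3/2}).
\]
Now sum over $k<K$. By summation by parts, the terms containing $R$ contribute $\cO(1)$. Since $G^1\le1$ and $A\le G^K+1$, we conclude that $A\le2K-c\log K+\cO(1)$. The claim follows from $1/\tau=2A$.
\end{proof}

\subsection{Restoring the optimal logarithmic term by reordering the calls}

The method of Theorem~\ref{thm:upper} uses about $3K$ gradients. The logarithm accumulates mostly in the early iterations, so we can pay for extra gradients there by making fewer gradient calls later.

\begin{theorem}[Matching methods]\label{thm:attain}
For fixed $\alpha L>0$ and all large $K$, there are deterministic methods with the following properties.
\begin{enumerate}
\item[(i)] The calls are $K$ repetitions of any prescribed permutation of $f,g,h$, and the rate satisfies $1/\tau=4K-\frac87\alpha L\log K+\cO(1)$.
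\item[(ii)] Each oracle is called at most $K$ times, and the rate satisfies $1/\tau=4K-\frac12\alpha L\log K+\cO(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We construct admissible schedules. Let $\chi(s,t)=\frac43(s^2-st+t^2)$, which is at least $\max\{s^2,t^2\}$. At an $h$-step with $0<H<H^+$, the condition
\begin{equation}\label{eq:suff}
(G-F)^2+\chi(\psi,\psi^+)\le1
\end{equation}
makes both states feasible. It also implies \eqref{eq:angle}, because
\[
\tfrac34\big(1-\chi(\cos\omega,\cos\omega^+)\big)=\big(\cos(\omega-\omega^+)-\tfrac12\big)\big(\tfrac12-\cos(\omega+\omega^+)\big)
\]
and $\cos(\omega+\omega^+)\le\cos(\omega-\omega^+)$.

A \emph{round} consists of the calls between two $f$-calls. We use the five types below. The third column lists the successive nominal values $\xi$ of $H-F$. The numbers $\chi^-$ and $\chi^+$ bound all values $\xi^2$ at states and $\chi(\xi,\xi^+)$ at $h$-steps, before and after the $g$-call respectively.
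\begin{center}
\begin{tabular}{cclcc}
\toprule
type & calls & values of $H-F$ & $\chi^-$ & $\chi^+$\\
\midrule
1 & $gh$ & $-4/7,\ 10/7$ & $16/49$ & $208/49$\\
2 & $hg$ & $-10/7,\ 4/7$ & $208/49$ & $16/49$\\
3 & $hhhg$ & $-1,\ -1/2,\ 1/2,\ 1$ & $1$ & $1$\\
4 & $hg$ & ($-1$ or $-3$), $1$ & $18$ & $18$\\
5 & $g$ & $-1$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
For (i), use only type 1 or only type 2, as the permutation requires. For (ii), use type 3 in rounds $k\le K/8$, and then alternate types 4 and 5. In all cases, the first nominal value of a round is the last value of the preceding round minus $2$.

Let $k_0$ be a large constant. For $k_0\le k\le K$, set
\[
\eta_k^\pm=\frac{\ell\chi_k^\pm}{8k}+k^{-3/2}+\frac{9\ell}K.
\]
Define $F^{k_0}=2k_0$, $F^{k+1}=F^k+2-\eta_k^+-\eta_{k+1}^-$, and $A=F^K$. In round $k$, keep $F=F^k$ and move $G$ from $F^k-1+\eta_k^-$ to $F^k+1-\eta_k^+$. After each $h$-call, give $H-F$ exactly its nominal value. Values inherited from earlier rounds are then within $\cO(1/k)$ of their nominal values. In round $K$, only move $G$ to $A$ and stop. Every round starts with $H<F$, so $H\le A$ throughout.

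We check admissibility. Since $\eta_k^\pm=\cO(1/k)$, we have $H=2k+\cO(\log k)$ in round $k$, uniformly in $k_0$ and $K$. Also $A\ge K$ for large $K$. By \eqref{eq:rho}, any two values $H,H'$ in round $k$ satisfy
\[
\Big|\frac1{\rho(H)\rho(H')}-\frac\ell{4k}\Big|\le\frac\ell{2K}+\cO(k^{-2}\log k).
\]
All nominal values have modulus at most $3$. Hence each relevant $\psi^2$ or $\chi(\psi,\psi^+)$ is at most
\[
\frac{\ell\chi_k^\pm}{4k}+\frac{18\ell}K+\cO(k^{-2}\log k),
\]
while
\[
(G-F)^2\le(1-\eta_k^\pm)^2=1-\frac{\ell\chi_k^\pm}{4k}-\frac{18\ell}K-2k^{-3/2}+\cO(k^{-2}).
\]
If $k_0$ is large enough, depending only on $\ell$, then \eqref{eq:feas} and \eqref{eq:suff} hold and all coordinates are nondecreasing.

It remains to reach the end of round $k_0$ from the origin. Apply the construction in the proof of Theorem~\ref{thm:upper} to $[0,2k_0]$ instead of $[0,A]$, keeping the same function $W$. Since $W(s)\le\sqrt{1+\ell/s}$, it reaches a state $(2k_0,2k_0,H)$ with $0<H<2k_0$ in $\cO(1)$ steps. Fact (T) and one $g$-step then lead to the last state of round $k_0$.

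The resulting schedule is admissible and has height
\[
A=2K-\frac\ell8\sum_{k=k_0}^K\frac{\chi_k^-+\chi_k^+}k+\cO(1).
\]
In case (i), $\chi^-+\chi^+=32/7$, so $A=2K-\frac47\ell\log K+\cO(1)$. After inserting idle calls, the schedule fits into $K+\cO(1)$ repetitions of the permutation. In case (ii), the rounds $k>K/8$ contribute $\cO(1)$ to the sum, so $A=2K-\frac14\ell\log K+\cO(1)$. This schedule has $K+\cO(1)$ calls to each of $f$ and $g$, and $\frac{13}{16}K+\cO(1)$ calls to $h$. Decreasing $K$ by a constant meets the budgets in both cases, and Proposition~\ref{prop:upper} completes the proof.
\end{proof}

\subsection{Discussion: comparison with DYS and composite problems}

The following table compares the results in the setting $\alpha=1/L$ of \cite{NSJM}.
\begin{center}
\begin{tabular}{ll}
\toprule
method or class of methods & best value of $1/\tau$\\
\midrule
original DYS \cite{NSJM} & in $[K,K+1)$\\
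swapped DYS \cite{NSJM} & $K+1$\\
all methods with either DYS order & $4K-\frac87\log K+\cO(1)$\\
all methods with $K$ calls to each oracle & $4K-\frac12\log K+\cO(1)$\\
all methods with $K$ calls to $f$ & $4K-\frac12\log K+\cO(1)$\\
\bottomrule
\end{tabular}
\end{center}
For DYS itself, swapping the order gains at most $1$ in $1/\tau$. Among optimal methods, leaving the cyclic orders gains $\frac9{14}\log K+\cO(1)$.

Replacing $g$ by its composition with a linear operator is proposed as future work in \cite{NSJM}. Our results extend to that setting through the lifting of O'Connor and Vandenberghe \cite{OV}.

\begin{corollary}
Consider the class of objectives $f(x)+g(Mx)+h(x)$ with known $M$ and $\|M\|\le1$, and replace $\ip ux$ by $\ip u{Mx}$ in $\cL$. Theorems~\ref{thm:upper}, \ref{thm:lower}, \ref{thm:cyclic} and~\ref{thm:attain} hold for this class.
\end{corollary}

\begin{proof}
The lower bounds follow by taking $M=I$. For the upper bounds, let $B=[\,M\ \ (I-MM^T)^{1/2}\,]$, so that $BB^T=I$. In the variable $z=(x,x')$, let $\tilde f(z)=f(x)$ if $x'=0$ and $\tilde f(z)=+\infty$ otherwise. Let $\tilde g(z)=g(Bz)$ and $\tilde h(z)=h(x)$. Each lifted call costs one original call, since
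\[
\prox_{\gamma\tilde g}(z)=z+B^T\big(\prox_{\gamma g}(Bz)-Bz\big).
\]
Moreover, $\tilde g^*(B^Tu)=g^*(u)$, and all subgradients of $\tilde g$ lie in the range of $B^T$. The isometry $(x,u)\mapsto((x,0),B^Tu)$ thus preserves the Lagrangian. Run the method on the lifted problem from the image of $(x^0,u^0)$. Its output lies in the range of this isometry, and the preimage satisfies \eqref{eq:rate}.
\end{proof}

\section{Conclusion}\label{sec:end}

For the dimension-free guarantee \eqref{eq:rate}, the perimeter of an ellipse determines the required number of proximal evaluations of $f$ to within one call. Randomization and adaptive update orders save at most that one call over method \eqref{eq:alg}. For fixed $\alpha L$, the smooth term reduces the optimal $1/\tau$ from $4K$ by a logarithmic amount. Its coefficient is $\frac12\alpha L$ for the best order and $\frac87\alpha L$ for both DYS orders.

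We have not determined in which direction $P/8$ must be rounded. We have also not computed the bounded terms in Section~\ref{sec:order}, so our results do not rank the two cyclic orders against each other. Finally, our methods need the horizon in advance, and we do not know whether the same expansions can be attained without it.

\end{document}
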